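# Stability of Multitask Metric Learning: A Short Proof and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the uniform stability theorem of Wang et al. for regularized multitask metric learning (mtML). It uses one Cauchy–Schwarz inequality and the two endpoint slopes of a convex function on $[0,1]$. The proof yields exactly the published bound when a training example is deleted, and twice that bound when an example is replaced. The published statement concerns replacement, and we show that it is false without this correction: the deletion constant is attained, and the replacement constant is asymptotically attained. We also correct, and briefly prove, the accompanying bound on the norm of the learned metrics.

## 1 Introduction

Multitask metric learning fits Mahalanobis distances for several tasks at once. A common model writes each metric as a shared matrix plus a task-specific one and penalizes both [7]. The main theorem of Wang, Zhang, Liu, Shen and Pineau [11, Theorem 1] bounds the influence of one training example on this model by

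$$\beta_0=\frac{\sigma^2R^4}{\lambda_0Tn}+\frac{\sigma^2R^4}{\lambda n}.\tag{1}$$

Here there are $T$ tasks with $n$ examples each, $\lambda_0$ and $\lambda$ weight the shared and task-specific penalties, $\sigma$ is the Lipschitz constant of the loss, and $R$ is the diameter of the input space.

Our first contribution is an elementary account of **why the bound holds**. Along the segment joining two solutions, the regularizer forces the slope of the objective to rise, while optimality at the two ends limits that rise. Comparing the two amounts proves the theorem. No auxiliary lemma, Bregman divergence, subgradient or matrix optimality condition is needed. The argument streamlines ideas of Bousquet and Elisseeff [2] and Evgeniou and Pontil [3], as Section 4 explains.

Our second contribution settles **which constant is correct**. In [11], the bound (1) is asserted for the replacement of an example. That literal statement cannot be proved, because it fails for the hinge loss with four examples per task. We prove the bound $\beta_0$ for deletion and $2\beta_0$ for replacement, and show that neither numerical constant can be lowered. The dependence on every parameter is the one found in [11].

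Third, we treat the other theorem of [11], which bounds the learned metrics through a performance gap. It needs a factor $\sqrt2$, and the corrected version also has a short proof.

## 2 Multitask Metric Learning

Examples are pairs $z=(x,y)$ whose inputs lie in a subset of $\mathbb R^d$ of diameter $R$. Task $t\in\{1,\dots,T\}$ has a sample $\mathcal S_t=(z_1^t,\dots,z_n^t)$ and a fixed nonempty set $\mathcal C_t$ of pairs of distinct indices, called constraints. Its empirical loss is

$$\mathcal L_t(M)=\frac1{|\mathcal C_t|}\sum_{(i,k)\in\mathcal C_t}\ell(M,z_i^t,z_k^t).$$

We call $1/|\mathcal C_t|$ the *weight* of each of these constraints. The set $\mathcal C_t$ is *balanced* if, for every index, the constraints containing it have total weight $2/n$. The standard choice, the set of all pairs, is balanced.

Let $H=(H_0,\dots,H_T)$ range over tuples of positive semidefinite $d\times d$ matrices, and let $M_t=H_0+H_t$ be the metric of task $t$. For $\lambda_0,\lambda>0$, put

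$$\|H\|_\lambda^2=T\lambda_0\|H_0\|_{\mathsf F}^2+\lambda\sum_{t=1}^T\|H_t\|_{\mathsf F}^2,\qquad \kappa=\frac1{T\lambda_0}+\frac1\lambda .$$

After multiplication by $T$, the problem studied in [11] reads

$$\min_H\ J(H),\qquad J(H)=\sum_{t=1}^T\mathcal L_t(M_t)+\|H\|_\lambda^2.\tag{2}$$

In this notation $\beta_0=\sigma^2R^4\kappa/n$.

## 3 Theory

We first fix the hypothesis on the loss and the two usual notions of stability. Complete proofs are in the supplementary materials after the references.

**Definition 1 ($\sigma$-admissibility).** *The loss $\ell$ is $\sigma$-admissible if it is convex in $M$ and, for all $M,M',z,z'$,*

$$|\ell(M,z,z')-\ell(M',z,z')|\le\sigma\,\big|(x-x')^\top(M-M')(x-x')\big|.$$

Convexity is part of the original definition in [2]. It is not written in Definition 1 of [11], but stability fails without it (Supplement B). For such a loss, $J$ is continuous, coercive and strictly convex, so (2) has a unique solution. This remains true when loss terms are deleted.

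**Definition 2 (Uniform stability).** *Let $\beta_{\rm rep}$ be the supremum of the change in $\ell(M_t,z,z')$ caused by replacing one training example, over all samples, replacements, tasks $t$ and test pairs $z,z'$. Define $\beta_{\rm del}$ likewise for deleting one example, that is, deleting the constraints that contain it.*

As in [2], the remaining terms keep their weights after a deletion. The coefficient used in [11] is $\beta_{\rm rep}$.

**Theorem 1.** *Let $\ell$ be $\sigma$-admissible. Deleting constraints of total weight $p$ from (2) changes $\ell(M_t,z,z')$ by at most $p\,\sigma^2R^4\kappa/2$, for every task $t$ and all $z,z'$. In particular, for balanced constraint sets,*

$$\beta_{\rm del}\le\frac{\sigma^2R^4}{\lambda_0Tn}+\frac{\sigma^2R^4}{\lambda n},\qquad \beta_{\rm rep}\le2\left(\frac{\sigma^2R^4}{\lambda_0Tn}+\frac{\sigma^2R^4}{\lambda n}\right).$$

**Remark 1.** *The loss need not be differentiable, and the test task need not be the task whose sample changed. The first assertion covers arbitrary constraint sets. For instance, if each task is given $n$ separate training pairs and one whole pair is replaced, two applications with $p=1/n$ give exactly $\beta_0$.*

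To see that the constants are optimal, it is enough to consider labels $\pm1$ and the $1$-admissible hinge loss

$$\ell(M,z,z')=\big[1-yy'\big(1-(x-x')^\top M(x-x')\big)\big]_+.\tag{3}$$

**Proposition 1.** *Let $n\ge4$ and let $T,\lambda_0,\lambda$ be arbitrary. Take the loss (3), inputs in $[0,R]$ with $0<\kappa R^4\le1$, and one constraint set $\mathcal C$ for all tasks. If $\mathcal C$ is balanced, then*

$$\beta_{\rm del}=\beta_0,\qquad \beta_{\rm rep}\ge\frac{2(n-2)}{n-1}\,\beta_0>\beta_0 .$$

*If $\mathcal C$ is not balanced, then $\beta_{\rm rep}>\beta_0$ as well.*

**Remark 2.** *No fixed choice of constraints therefore rescues the claim $\beta_{\rm rep}\le\beta_0$. With all pairs, $n=4$, $T=2$, $\lambda_0=1$, $\lambda=2$ and $R=1$, that claim gives $1/4$, while flipping one label changes a test loss by $1/3$.*

We next turn to the size of the learned metrics. Let $\tilde\lambda=\lambda_0\lambda/(\lambda_0+\lambda)$. Over positive semidefinite matrices, let $H_t^*$ minimize the single-task objective $g_t(M)=\mathcal L_t(M)+\tilde\lambda\|M\|_{\mathsf F}^2$, and let $H_0^*$ minimize the pooled objective $J(M,0,\dots,0)$. The performance gap and the norm bound of [11] are

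$$\mathcal G=J(H_0^*,0,\dots,0)-\sum_{t=1}^Tg_t(H_t^*),\qquad \mathcal M_j=\sqrt{\|H_j^*\|_{\mathsf F}^2+\mathcal G/\tilde\lambda}.$$

**Theorem 2.** *For a $\sigma$-admissible loss, the solution of (2) satisfies $\sum_{t=1}^T\|M_t-H_t^*\|_{\mathsf F}^2\le\mathcal G/\tilde\lambda$. Hence, for every task $j$,*

$$\|M_j\|_{\mathsf F}\le\|H_j^*\|_{\mathsf F}+\sqrt{\mathcal G/\tilde\lambda}\le\sqrt2\,\mathcal M_j .$$

*No constant smaller than $\sqrt2$ bounds $\|M_j\|_{\mathsf F}/\mathcal M_j$ in general.*

**Remark 3.** *Theorem 2 of [11] asserts $\|M_j\|_{\mathsf F}\le\mathcal M_j$, so it too needs a correction. Its interpretation is unaffected. In fact, a small gap forces each multitask metric to be close to its single-task counterpart.*

## 4 Related Work

The closest argument is that of Bousquet and Elisseeff [2] for regularization in a Hilbert space. Comparing two minimizers along the segment between them is their idea, as is passing from deletion to replacement. Our slope comparison is an infinitesimal form of theirs. Reading the multitask penalty as a single Hilbert norm is due to Evgeniou and Pontil [3]. What we add is a direct proof from these ideas and the determination of the constants for (2), rather than a new stability principle.

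The usual short proofs of stability pass through an intermediate result. One route uses generalized Bregman divergences and their additivity [6]. Another proves that a strongly convex function grows quadratically away from its minimizer, and then rearranges the two objectives [8, 9]. A compact recent version is the minimizer-perturbation lemma in [1]. As stated in [8, Corollary 13.6] and [1], this second route loses a further factor of two, which one recovers by applying quadratic growth to both objectives. Quadratic growth is itself proved by an argument along a segment. We make such an argument only once, and it gives the sharp conclusion directly. The proof in [11] is in a separate supplement that was not available to us, so our comparison is with these general arguments.

Stability of single-task metric learning was studied by Jin, Wang and Zhou [4], and stability of multitask learning by Zhang [12] and Liu et al. [5]. Wang et al. [10] later developed the performance gap for several transfer and multitask models, including linear predictors with a shared component. Our corrections concern only the statements in [11].

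## 5 Conclusions

Uniform stability of mtML follows from Cauchy–Schwarz and the monotonicity of the slope of a convex function of one variable. The bound of [11] is exact for deletion and must be doubled for replacement, and the companion norm bound needs a factor $\sqrt2$. The tradeoff between pooled and single-task learning described there is unchanged.

## References

[1] A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. In *COLT*, 2022. arXiv:2207.08257.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[3] T. Evgeniou and M. Pontil. Regularized multi-task learning. In *SIGKDD*, pages 109–117, 2004.

[4] R. Jin, S. Wang, and Y. Zhou. Regularized distance metric learning: Theory and algorithm. In *NIPS*, pages 862–870, 2009.

[5] T. Liu, D. Tao, M. Song, and S. J. Maybank. Algorithm-dependent generalization bounds for multi-task learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39(2):227–241, 2017.

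[6] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.

[7] S. Parameswaran and K. Q. Weinberger. Large margin multi-task metric learning. In *NIPS*, pages 1867–1875, 2010.

[8] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[9] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[10] B. Wang, J. A. Mendez, C. Shui, F. Zhou, D. Wu, G. Xu, C. Gagné, and E. Eaton. Gap minimization for knowledge sharing and transfer. *Journal of Machine Learning Research*, 24, 2023. arXiv:2201.11231.

[11] B. Wang, H. Zhang, P. Liu, Z. Shen, and J. Pineau. Multitask metric learning: Theory and algorithm. In *AISTATS*, PMLR 89:3362–3371, 2019.

[12] Y. Zhang. Multi-task learning and algorithmic stability. In *AAAI*, 2015.

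## Supplementary Materials

### A Proof of Theorem 1

Put $L=\sigma R^2\sqrt\kappa$. For any feasible $H,H'$ with difference $\Delta=H'-H$, admissibility and Cauchy–Schwarz give

$$|\ell(M_t',z,z')-\ell(M_t,z,z')|\le\sigma R^2\big(\|\Delta_0\|_{\mathsf F}+\|\Delta_t\|_{\mathsf F}\big)\le L\|\Delta\|_\lambda.\tag{4}$$

Let $f$ be the weighted sum of the deleted losses. Now take $H$ to minimize $J-f$ and $H'$ to minimize $J$, and set

$$r=\|\Delta\|_\lambda,\qquad\varphi(s)=(J-f)(H+s\Delta)\quad(0\le s\le1).$$

The segment is feasible, and $\varphi$ is convex and Lipschitz, so it has finite one-sided derivatives at both ends. They satisfy three inequalities.

- $\varphi'(0)\ge0$, because $H$ minimizes $J-f$.
- $\varphi'(1)\le pLr$, because $J(H')\le J(H'-s\Delta)$ and (4) give $\varphi(1)-\varphi(1-s)\le f(H'-s\Delta)-f(H')\le s\,pLr$.
- $\varphi'(1)-\varphi'(0)\ge2r^2$, because $\varphi(s)-r^2s^2$ is a sum of convex losses and an affine function, and hence is convex.

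Thus $2r^2\le pLr$, so $r\le pL/2$. By (4), every loss changes by at most $pL^2/2=p\,\sigma^2R^4\kappa/2$.

For balanced constraints, deleting an example has $p=2/n$, so $\beta_{\rm del}\le\beta_0$. Two samples that differ in one example give the same problem once it is deleted, so $\beta_{\rm rep}\le2\beta_0$. ∎

### B Proof of Proposition 1

Place all inputs of the tasks $t\ge2$ at $0$, which makes their losses constant. Write $m=R^2M_1$. In task 1, a pair at distance $R$ has loss $m$ if its labels agree and $[2-m]_+$ otherwise. A pair at distance $0$ has constant loss. We use the test pair $(0,+),(R,+)$, whose loss is $m$.

First, for $0\le a\le1$,

$$\mathcal L_1=\text{const}+a[2-m]_+\quad\Longrightarrow\quad m=a\kappa R^4/2\ \text{ at the solution of (2)}.\tag{5}$$

Indeed, replacing $[2-m]_+$ by $2-m$ gives a quadratic lower bound on $J$. Its minimizer is $H_0=aR^2/(2T\lambda_0)$, $H_1=aR^2/(2\lambda)$ and $H_t=0$ for $t\ge2$. There $m=a\kappa R^4/2\le2$, so the lower bound equals $J$ and this point also minimizes $J$.

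*Deletion.* Choose an index whose constraints have the largest total weight $p$. Put $(R,-)$ there and $(0,+)$ at all other indices. By (5), $m=p\kappa R^4/2$. Deleting this example, or replacing it by $(0,+)$, gives $m=0$. If $\mathcal C$ is balanced, the change is $\beta_0$, so $\beta_{\rm del}=\beta_0$ by Theorem 1. Otherwise $p>2/n$, since the total weights at the $n$ indices sum to $2$, and hence $\beta_{\rm rep}>\beta_0$.

*Replacement.* Let $\mathcal C$ be balanced. By averaging, some two indices are joined by constraints of total weight $w\le1/\binom n2$, possibly zero. Each of the two is joined to the other $n-2$ indices with total weight

$$q=\frac2n-w\ge\frac{2(n-2)}{n(n-1)}.$$

Put $(R,-)$ at these two indices and $(0,+)$ elsewhere. Then (5) with $a=2q$ gives $m=q\kappa R^4$. Now flip one of the two negative labels. The loss becomes

$$\mathcal L_1=\text{const}+q\big([2-m]_++m\big)=\text{const}+q\max(2,m).$$

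This is nondecreasing in $m$, so the new solution is $H=0$. The test loss has changed by $q\kappa R^4\ge\frac{2(n-2)}{n-1}\beta_0$. ∎

*Convexity is necessary.* Take $T=1$, $\lambda_0=\lambda=1/5$, inputs in $\{0,1\}$, all pairs, and $\ell=\min\{1,[2-M(x-x')^2]_+\}$. This loss satisfies the inequality of Definition 1 with $\sigma=1$. Let $q$ be the fraction of pairs with different inputs. After optimizing the split $M=H_0+H_1$, the objective is

$$\text{const}+q\min\{1,[2-M]_+\}+M^2/10.$$

Its minimizer is $0$ for $q<2/5$ and $2$ for $q>2/5$, and these are the only two minimizers at $q=2/5$. Moving inputs from $0$ to $1$ one at a time takes $q$ from $0$ to above $1/2$. Some single replacement therefore changes a test loss by $1$, however large $n$ is.

### C Proof of Theorem 2

Let $H$ solve (2) and put $E_t=M_t-H_t^*$. The function $s\mapsto g_t(H_t^*+sE_t)-s^2\tilde\lambda\|E_t\|_{\mathsf F}^2$ is convex on $[0,1]$ and has nonnegative slope at $0$. Comparing its values at $0$ and $1$ gives

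$$g_t(H_t^*)+\tilde\lambda\|E_t\|_{\mathsf F}^2\le g_t(M_t).$$

By Cauchy–Schwarz, $\tilde\lambda\|M_t\|_{\mathsf F}^2\le\lambda_0\|H_0\|_{\mathsf F}^2+\lambda\|H_t\|_{\mathsf F}^2$. Summing over the tasks,

$$\sum_{t=1}^T\Big(g_t(H_t^*)+\tilde\lambda\|E_t\|_{\mathsf F}^2\Big)\le\sum_{t=1}^Tg_t(M_t)\le J(H)\le J(H_0^*,0,\dots,0).$$

This is the first assertion. The norm bounds follow from the triangle inequality and $a+b\le\sqrt{2(a^2+b^2)}$.

For sharpness, take $d=1$, $n=2$, $T\ge2$, $\lambda_0=2$, $\lambda\ge2$ and the loss (3). Give task $t$ two oppositely labeled examples at squared distance $u_t$, where $u_1=1$ and $u_t=2$ for $t\ge2$. Then $\mathcal L_t(M)=[2-u_tM]_+$, and the mean of the $u_t$ is $\bar u=2-1/T$. Dropping the positive parts, as in the proof of (5), gives the minimizers

$$M_t=\frac{\bar u}4+\frac{u_t}{2\lambda},\qquad H_0^*=\frac{\bar u}4,\qquad H_t^*=\frac{u_t}{2\tilde\lambda}.$$

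All of them lie in $[0,1]$, where the hinges are linear, so they are the true minimizers. Consequently $\mathcal G=\sum_tu_t^2/(4\tilde\lambda)-T\bar u^2/8$. As $\lambda\to\infty$ we have $\tilde\lambda\to2$, and so

$$4M_1\to2-\frac1T,\qquad16\mathcal M_1^2\to1+\sum_tu_t^2-T\bar u^2=2-\frac1T .$$

Thus $M_1/\mathcal M_1\to\sqrt{2-1/T}$. This limit exceeds $1$ for every $T\ge2$ and tends to $\sqrt2$ as $T\to\infty$. ∎
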